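# Variable-depth search for generalized graph coloring may take exponential time on a path

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long variable-depth search runs on graphs for which the generalized graph coloring problem is trivial. We show that, with weights of $O(n)$ bits and a suitable starting solution, it makes $2^{\Omega(n)}$ iterations on a path with $n$ vertices. Computing the solution at which it stops, given a weighted path and a starting solution, is PSPACE-complete. Both results hold for two colors with positive weights, for any number $k\ge2$ of colors with negative weights, and for the Kernighan–Lin bisection heuristic with positive weights. We also show that, for two colors, finding any variable-depth local optimum is PLS-complete on graphs of maximum degree three.

*Keywords:* Graph coloring; Local search; Kernighan–Lin heuristic; Worst-case analysis

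## 1. Introduction

In the generalized graph coloring problem (GGCP), each vertex of a graph with integer edge weights receives one of $k\ge 2$ colors. The value of a solution, which is to be minimized, is the total weight of its monochromatic edges. The problem goes back to Carlson and Nemhauser [1]. For $k=2$ it is a reformulation of max cut.

Vredeveld and Lenstra [15] studied local search for the GGCP. Besides FLIP, which recolors one vertex, they considered VD-FLIP, a variable-depth neighborhood modeled on the bisection heuristic of Kernighan and Lin [10]. They proved that finding a VD-FLIP-optimal solution is PLS-complete. Their reduction is not tight, so it left open whether iterative improvement over VD-FLIP may need exponentially many iterations. They also exhibited a tree with a bad VD-FLIP-optimal solution. This suggests a question that does not seem to have been raised: on a tree, or even on a path, does variable-depth search at least stop quickly?

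For the Kernighan–Lin heuristic on general graphs, it is known that finding a local optimum is PLS-complete [6], that the number of iterations may be exponential, and that computing the outcome is PSPACE-complete [12,14,16]. We know of no such lower bounds for variable-depth search on graphs of bounded treewidth.

Much more is known about single flips. With two colors, iterative improvement makes $O(n^2)$ iterations on trees [7] and on graphs of maximum degree three [13]. It may be exponential at degree four [11], and the problem is PLS-complete at degree five [3]. For general Boolean valued constraints, best improvement may be exponential at bounded pathwidth [2], even at pathwidth two [8], and every improving sequence may be exponential at pathwidth three [9]. Closest to our work is a result of Heimann et al. [4], who force exponentially many flips on a path. They use variables with five values and arbitrary cost tables on the edges.

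In this note, we show that variable-depth search needs only two colors and positive edge weights to be as slow on a path as on any graph, up to the constant in the exponent. It can even compute, on a path, the outcome of flip search on an arbitrary graph. The same holds for the original Kernighan–Lin heuristic. The reason is that a variable-depth move is cut off at the point that is best for the graph as a whole. This single global decision lets distant parts of the graph communicate, even if they are not connected at all.

These lower bounds use specially chosen starting solutions and exponentially large weights. The latter cannot be avoided, since every iteration lowers an integer value. We do not give a tight PLS reduction, but prove its two usual consequences directly. For paths no such reduction exists unless every problem in PLS is solvable in polynomial time, because a global optimum is easy to find. We finish by showing that, for two colors, finding an arbitrary VD-FLIP-optimal solution becomes PLS-complete as soon as vertices of degree three are allowed.

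## 2. Neighborhoods

To *flip* a vertex is to give it a different color. A VD-FLIP *pass* starts with all vertices unlocked. In each step, it performs the flip of an unlocked vertex that results in the smallest value, even if the value goes up, and it locks that vertex. The pass ends when all vertices are locked. The best solution produced in the pass is the VD-FLIP neighbor of the current solution. *VD-FLIP search* moves to this neighbor as long as it is strictly better. Each move is an *iteration*, and the final solution is *VD-FLIP-optimal*.

An edge is *cut* if its ends have different colors. In the bisection problem, there are two colors, each used for half of the vertices, and the total weight of the cut edges is to be minimized. *KL search* [10] is defined like VD-FLIP search, except that each step exchanges the colors of the best pair of differently colored unlocked vertices, and locks both. In both searches, ties may be broken by any fixed polynomial-time rule.

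If all weights of a GGCP instance are negative, we call their absolute values *lengths*. Up to an additive constant, the value of a solution is then the total length of its cut edges. This is also the bisection objective, with the weights as lengths, so we can treat the two problems together.

For $k=2$, the signs of the weights on a path are immaterial. If we negate all weights and recolor every second vertex, all values shift by the same constant, and VD-FLIP search makes the same flips. Hence our results for negative weights carry over to positive weights when $k=2$.

We first record two cases in which the search is fast. They show that the assumptions of our lower bounds are needed.

**Theorem 1.** *VD-FLIP search reaches a global optimum in at most one iteration if (a) $k=2$ and every component has at most three vertices, or (b) $k\ge3$ and the graph is a path with positive weights.*

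**Proof.** (a) Up to an exchange of the two colors, any coloring of a component is at most one flip away from an optimal one. As long as some component is not optimally colored, the pass therefore flips a vertex of such a component and makes that component optimal.

(b) A vertex on a monochromatic edge can be given a color that none of its neighbors has. As long as monochromatic edges exist, the pass makes flips of this kind, so locked vertices lie on no monochromatic edge. Hence the pass reaches value 0. □

## 3. Variable-depth search and steepest descent

An *interval polynomial* in the variables $y_1,\dots,y_p\in\{-1,1\}$ is a constant plus a sum of *terms* $a\,y_ry_{r+1}\cdots y_s$, with $r\le s$ and $a\neq0$. An interval may occur in several terms. Unless stated otherwise, the coefficients are integers.

Let $y^j$ be the vector obtained from $y$ by flipping the sign of $y_j$. The *steepest descent* of an interval polynomial $F$ starts at $(1,\dots,1)$. From $y$ it moves to the point among $y,y^1,\dots,y^p$ that minimizes $F$, and it stops if this point is $y$. The descent is *strict* if the minimizer is unique at every point visited, including the last.

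**Lemma 1.** *Let $F$ be an interval polynomial with $p$ variables and $T$ terms whose steepest descent is strict. For VD-FLIP search with any $k\ge2$, and for KL search, one can construct in polynomial time a path with $\Theta(T+p)$ vertices, positive integer lengths and a starting solution such that*

*(a) the search makes at least as many iterations as the descent makes steps;*

*(b) the last point of the descent can be computed in polynomial time from the last solution of the search.*

*The lengths are at most a polynomial in $T+p$ times the largest absolute coefficient. Instead of a path, one may use a disjoint union of four-vertex paths.*

**Proof.** Add the terms $y_j$ and $-y_j$ to $F$ for every $j$. This does not change the function. We first consider VD-FLIP search.

*The path.* A *dumbbell* is a path on four vertices. Its two outer edges are called *heavy*. Each heavy edge has a positive integer *level* $\alpha$ and has length $\alpha H$, with $H$ defined below. We use two kinds of dumbbells; let $q$ be their total number.

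- For each term $a\,y_r\cdots y_s$, there is a dumbbell with levels $3r-1$ and $3s+2$. Its middle edge has length $2q|a|$.
- For each $g=0,\dots,p$, there is a *guard* with levels $3g+1$ and $3g+3$. Its middle edge has length $W+1$.

We join the dumbbells into a path, in any order, by $q-1$ *connectors* of length 1. Here $W$ is the total length of the connectors and the middle edges of the terms. Let $\Lambda$ be the total length of all edges that are not heavy, and put $H=2\Lambda+1$. Every vertex lies on exactly one heavy edge.

A solution *encodes* $y$ if no heavy edge is cut, no middle edge of a guard is cut, and the middle edge of each term $a\,y_r\cdots y_s$ is cut if and only if $a\,y_r\cdots y_s>0$. Because of the added terms, $y$ can be read off from such a solution. The middle edge of a term contributes $q(|a|+a\,y_r\cdots y_s)$ to the value. Hence a solution that encodes $y$ has value

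$$qF(y)+\text{constant}+\varepsilon,\qquad 0\le\varepsilon\le q-1, \tag{1}$$

where $\varepsilon$ counts the cut connectors. This value is at most $W$. On a path, any set of cut edges can be realized with two colors, so we can start from a solution that encodes $(1,\dots,1)$.

*A pass.* Consider a pass from a solution that encodes $y$. We claim that it treats the heavy edges one at a time, in order of nondecreasing level. Both ends of the heavy edge receive the same new color, and the adjacent middle edge is *toggled*: it changes from cut to uncut, or vice versa.

Suppose that this has been so up to now. Then no heavy edge is cut. A flip on an unlocked heavy edge of level $\alpha$ raises the value by at least $\alpha H-\Lambda$ and at most $\alpha H+\Lambda$. The pass therefore flips an end $u$ of an unlocked heavy edge $uu'$ of lowest level $\alpha$. After that, giving $u'$ the new color of $u$ changes the value by at most $-H+\Lambda<-\Lambda$. Any other available flip changes it by at least $-\Lambda$. So $u'$ follows $u$.

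If the adjacent middle edge was uncut, it is now cut. Suppose that it was cut. Then one possible flip was to give its end on $uu'$ the color of its other end, which raises the value by at most $\alpha H-2$. Every other flip of $u$ or $u'$ raises it by at least $\alpha H-1$. So the former flip was chosen, and the middle edge is now uncut. This proves the claim.

*The best solution of the pass.* For $j=1,\dots,p+1$, let $c_j$ be the solution at the moment when exactly the heavy edges of level at most $3j$ have been treated. By then, the middle edge of each guard has been toggled twice or not at all. The middle edge of the term $a\,y_r\cdots y_s$ has been toggled exactly once if and only if $3r-1\le 3j<3s+2$, that is, $r\le j\le s$. Thus $c_j$ encodes $y^j$ for $j\le p$, and $c_{p+1}$ encodes $y$.

Every other solution of the pass has value greater than $W$. This is clear if a heavy edge is cut. Otherwise, for some $g$, the heavy edges of levels $3g+1,3g+2,3g+3$ have been treated in part. The first and the last of these edges belong to guard $g$, whose middle edge is therefore cut.

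Now apply (1) and strictness. If the descent moves from $y$ to $y^j$, then $c_j$ is strictly better than the current solution and than all other solutions of the pass, so the search moves to $c_j$. If the descent stops at $y$, then the search either stops or moves to $c_{p+1}$, which again encodes $y$. This proves (a) and (b).

*KL search.* Take two copies of every dumbbell and give them opposite colorings. Let $q$, $W$ and $\Lambda$ refer to this doubled path. The starting solution is a bisection, and each level has equally many heavy edges of either color.

The pass now treats two heavy edges at a time, of the same level and of opposite colors. Indeed, suppose that this has been so up to now. Exchanging unlocked vertices on heavy edges of levels $\alpha$ and $\beta$ raises the value by an amount within $\Lambda$ of $(\alpha+\beta)H$. So both vertices are taken from the lowest remaining level. Exchanging their two partners next changes the value by at most $-2H+\Lambda$, while any other exchange changes it by at least $-\Lambda$. So the partners follow.

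In each $c_j$, the two copies of every dumbbell again have opposite colorings. The rest of the argument is unchanged, with $2qF(y)$ in place of $qF(y)$ in (1).

In both cases, the proof remains valid if the connectors are deleted. □

## 4. The search may be slow on a path

We need an interval polynomial with a long descent. Our construction is a variant of the long paths of Horn et al. [5]. Long paths have been enforced by local constraints before [2,4,9]. The additional difficulty here is that every term must be the product of an entire interval of variables. We also let the descent drive a row of extra variables, which will be used in Section 5.

**Lemma 2.** *For $m\ge1$ and $L\ge0$, one can construct in time polynomial in $m+L$ an interval polynomial $F$ with $5m+L$ variables, $O(m+L)$ terms and coefficients of $O(m+\log(L+1))$ bits, whose steepest descent is strict and makes at least $2^{m-1}$ steps. The last $L$ variables $t_1,\dots,t_L$ are flipped only in sweeps, of which there are $2^{m-1}$. A sweep consists of $L$ consecutive steps that flip $t_1,\dots,t_L$ in this order.*

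**Proof.** We allow coefficients in $\frac14\mathbb Z$ and multiply by 4 at the end.

*Digits.* Divide the first $5m$ variables into $m$ consecutive blocks of five. A block is *valid*, and represents the digit $s\in\{0,\dots,5\}$, if its first $s$ variables are $-1$ and the others are $1$. A flip in a valid block either changes its digit by one or makes it invalid. Let $U$ be the sum of $(1+y_i)(1-y_{i+1})/4$ over all pairs of consecutive variables in the same block. Then $U=0$ if all blocks are valid, and $U\ge1$ otherwise.

In a valid block, the product of the first $r$ variables is $\pi_r(s)=(-1)^{\min\{r,s\}}$. For $1\le r\le5$, the function $(\pi_r-\pi_{r-1})/2$ is, up to sign, the indicator of $s\ge r$. So every integer function of $s$ is a half-integer combination of $\pi_0,\dots,\pi_5$. By symmetry, the same holds for the products of the last $r$ variables, $0\le r\le 5$.

Multiplying final products of one block by initial products of the next gives products of intervals. Hence every integer function of two adjacent digits agrees, on valid blocks, with an interval polynomial with at most 36 terms and coefficients in $\frac14\mathbb Z$.

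*The track.* We define lists $\Gamma_i$ of strings of $i$ digits. Let $\Gamma_1=(0,1,2,3,4,5)$. Write $A_i=00\cdots0$ and $Z_i=50\cdots0$ for the strings of length $i$ that will be the first and last members of $\Gamma_i$, and put

$$\Gamma_{i+1}=(0A_i,\ 1\Gamma_i,\ 2Z_i,\ 3Z_i,\ 4\Gamma_i^{\rm rev},\ 5A_i).$$

Here $1\Gamma_i$ is the list $\Gamma_i$ with the digit 1 put in front of every member, and $\Gamma_i^{\rm rev}$ is $\Gamma_i$ in reverse order. Call a pair $(s,s')$ of adjacent digits *legal* if one of the following holds: $s\in\{1,4\}$; or $s\in\{0,5\}$ and $s'=0$; or $s\in\{2,3\}$ and $s'=5$. The lists have three properties.

(i) A string belongs to $\Gamma_i$ if and only if all its pairs of adjacent digits are legal. This follows by induction, since $A_i$ is the only member of $\Gamma_i$ that starts with 0 and $Z_i$ is the only one that starts with 5.

(ii) The members of $\Gamma_i$ are distinct, and two of them are consecutive if and only if they differ by one in a single digit. For two members with the same first digit, this follows by induction. If the first digits differ by one, then one of them lies in $\{0,2,3,5\}$ and determines the rest of its string, and the statement can be read off from the definition.

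(iii) Call a step between consecutive members a *tick* if it changes the last digit from 4 to 5 or from 5 to 4. The number of ticks doubles from $\Gamma_i$ to $\Gamma_{i+1}$, so $\Gamma_m$ has $2^{m-1}$ ticks. They are the steps that flip $t_0:=y_{5m}$. No two consecutive steps are ticks, since the members are distinct.

Let $Q$ be an interval polynomial with $O(m)$ terms that, when all blocks are valid, counts the illegal pairs.

Give ticks size $2L+1$ and all other steps size 1. For $\sigma\in\Gamma_i$, let $D_i(\sigma)$ be the total size of the steps from $A_i$ to $\sigma$. There is an integer function $e_i$ such that

$$D_{i+1}(s\sigma)=e_i(s)-(-1)^sD_i(\sigma)\qquad\text{for all } s\sigma\in\Gamma_{i+1}.$$

For $s=1$ and $s=4$, this holds because $\Gamma_i$ is traversed forwards and backwards, respectively. For the other digits there is only one $\sigma$. Now $(-1)^s$ is the product of all variables in the first block. By induction, $D_m$ therefore agrees on $\Gamma_m$ with a combination $D$ of the products $y_1\cdots y_r$, $0\le r\le5m$. Its coefficients are half-integers of absolute value $O((L+1)2^m)$, and the recursion yields them in polynomial time.

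*The polynomial.* Let

$$C=\sum_{j=1}^{L}(L+1-j)(1-t_{j-1}t_j),$$

so that a disagreement between $t_{j-1}$ and $t_j$ costs $2(L+1-j)$. Write $\|\cdot\|$ for the sum of the absolute coefficients, including the constant, and define

$$M_1=4\|C-D\|+1,\qquad M_2=4\|M_1Q+C-D\|+1,$$

$$F=M_2U+M_1Q+C-D.$$

By (i) and the choice of $M_1$ and $M_2$, every point whose blocks spell a member of $\Gamma_m$ is strictly better than every point whose blocks do not. On the former points, $F=C-D$. By (ii), we only have to compare steps along $\Gamma_m$ and flips of $t_1,\dots,t_L$.

Suppose first that $t_0=t_1=\dots=t_L$, as at the start. A forward step changes $F$ by $-1$; for a tick, the change is $2L-(2L+1)$. A backward step, or a flip of some $t_j$ with $j\ge1$, raises $F$. So the descent steps forward, or stops if it has reached $Z_m$.

Suppose next that the last step along $\Gamma_m$ was a tick, and that the only disagreement is between $t_{j-1}$ and $t_j$, where $1\le j\le L$. Flipping $t_j$ changes $F$ by $-2$. Flipping another of $t_1,\dots,t_L$ raises $F$. A forward step is not a tick and changes $F$ by $-1$. A backward step raises $F$ by at least $(2L+1)-2L$. So the descent flips $t_j$, which moves the disagreement one place to the right, or removes it if $j=L$.

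Thus the descent is strict, traverses $\Gamma_m$, and makes one sweep after every tick. □

**Theorem 2.** *For every $k\ge2$ and infinitely many $n$, there are an $n$-vertex path with negative weights of $O(n)$ bits and a starting solution from which VD-FLIP search makes $2^{\Omega(n)}$ iterations. The same holds with positive weights for $k=2$, and with positive weights for KL search. In all cases, the path may be replaced by a disjoint union of four-vertex paths.*

**Proof.** Apply Lemma 1 to the polynomial of Lemma 2 with $L=0$. The resulting graph has $n=\Theta(m)$ vertices and weights of $O(m)$ bits. □

For fixed $k$ there are at most $k^n$ solutions, so the exponent is of the best possible order. By Theorem 1, components with three vertices do not suffice for $k=2$, and positive weights on a path do not suffice for $k\ge3$.

## 5. The outcome may be hard to predict

Consider a GGCP instance with two colors on the vertices $1,\dots,n$. *Cyclic flip search* proceeds in rounds. In each round, it visits the vertices in this order and flips a vertex whenever that strictly lowers the value. It stops at a FLIP-optimal solution, that is, one that no single flip improves.

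We use the following known result [12,14,16]; see also [11]. Given a GGCP instance with two colors and a solution, it is PSPACE-hard to compute a FLIP-optimal solution that can be reached from the given one by improving flips.

**Theorem 3.** *Fix $k\ge2$. Given a two-color GGCP instance on an arbitrary graph and a starting solution, one can construct in polynomial time a path with negative weights and a starting solution such that the outcome of cyclic flip search on the graph can be computed in polynomial time from the outcome of VD-FLIP search with $k$ colors on the path. Hence, computing the outcome of VD-FLIP search on a weighted path from a given solution is PSPACE-complete.*

*The same holds with positive weights for $k=2$, and with positive weights for KL search. In all cases, the path may be replaced by a disjoint union of four-vertex paths.*

**Proof.** Let the given graph have $n$ vertices. Every round of cyclic flip search that changes the solution lowers its value, so the outcome is reached within $2^n$ rounds.

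We first remove ties. Double all weights. Attach to each vertex $v$ a new vertex $v'$ by an edge of weight $-1$. Give $v'$ the starting color of $v$, and visit it immediately after $v$. Every flip now changes the value by an odd amount.

Whenever $v$ is visited, $v'$ has the same color as $v$. A flip of $v$ that changed the old value by $\Delta$ then changes the new value by $2\Delta+1$, which is negative if and only if $\Delta<0$. So the search on the original vertices is unaffected. Number the vertices of the new instance $1,\dots,N$ in the order of the visits. Let $w$ be its weights and $c\in\{-1,1\}^N$ its starting solution.

Take $F$ from Lemma 2, with $m=n+1$ and $L=2N$. For $v=1,\dots,N$, replace the variable $t_{2v}$ by the product $a_vb_v$ of two new variables, which take its place in the order of the variables. The last variables are now

$$t_1,a_1,b_1,\ t_3,a_2,b_2,\ \dots,\ t_{2N-1},a_N,b_N,$$

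and $F$ is still an interval polynomial. Let $x_v$ be $c_v$ times the product of $b_v$ and all later variables. Initially, $x=c$.

For $u<v$, the product $x_ux_v$ is $c_uc_v$ times the product of the variables from $b_u$ up to $a_v$. Hence

$$F'=KF+\sum_{\{u,v\}}w_{uv}(1+x_ux_v),\qquad K=1+2\sum_{\{u,v\}}|w_{uv}|,$$

is an interval polynomial, where the sums range over the edges. The sum in $F'$ is twice the value of the coloring $x$, and it varies by less than $K$. The descent of $F'$ therefore follows that of $F$, with one freedom. When the descent of $F$ flips $t_{2v}$, that of $F'$ flips $a_v$ or $b_v$, whichever gives the better coloring.

Flips of the first $5m$ variables do not affect $x$. In a sweep, the flip of $t_{2v-1}$ negates $x_1,\dots,x_{v-1}$. If $a_v$ is flipped next, these are restored. If $b_v$ is flipped next, they are restored and $x_v$ is negated as well. The net effect of the two steps is thus to flip vertex $v$ if and only if that lowers the value. The two options never have equal values, so the descent of $F'$ is strict.

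Each sweep carries out one round of cyclic flip search, and there are $2^n$ sweeps. So the last point of the descent gives the outcome of cyclic flip search. Lemma 1, applied to $F'$, yields the path. PSPACE-hardness follows from the result quoted above, and both searches run in polynomial space. □

## 6. Degree three makes all local optima hard to find

On graphs of maximum degree two, dynamic programming finds a global optimum, and hence a VD-FLIP-optimal solution, in polynomial time. With two colors and maximum degree three, a FLIP-optimal solution is still reached in $O(n^2)$ flips [13]. We show that VD-FLIP-optimal solutions are then as hard to find as in general graphs.

We reduce from the two-color GGCP with positive weights and the FLIP neighborhood, which is PLS-complete by the result of Schäffer and Yannakakis [14] for max cut. Representing a circuit by gates of geometrically decreasing weight is a standard device in such reductions [14,16]. The new point is to make a pass select the right gate, using only vertices of degree at most three.

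**Theorem 4.** *The GGCP with the VD-FLIP neighborhood is PLS-complete for two colors, positive weights and graphs of maximum degree three.*

**Proof.** The problem belongs to PLS [15]. Let $G=(V,E)$ with positive weights $w$ be the given instance, and let $f(x)$ be the value of a coloring $x\in\{-1,1\}^V$.

*The circuit.* For $v\in V$, put $\beta_v(x)=-x_v$ if flipping $v$ strictly lowers $f$, and $\beta_v(x)=x_v$ otherwise. Note that $\beta_v(-x)=-\beta_v(x)$. Take a Boolean circuit of polynomial size for these functions, with 1 standing for true, and fix a vertex $z\in V$. Replace the constants by $\pm x_z$, each AND gate by $\operatorname{maj}(\cdot,\cdot,-x_z)$, and each OR gate by $\operatorname{maj}(\cdot,\cdot,x_z)$.

The new circuit consists of three-input majority gates and negations. It is correct when $x_z=1$. Negating all its inputs negates its outputs, so it is correct for all $x$. We may assume that each $\beta_v$ is the output of a gate.

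The *nodes* $1,\dots,N$ are the gates in topological order, followed by the vertices of $G$. Each node $i$ has a variable $x_i$ and three inputs of the form $\pm x_j$ with $j\ne i$. For a vertex $v$, all three inputs are the variable of the gate that outputs $\beta_v$.

Let $d_i(x)$ be the number of inputs of node $i$ that differ from $x_i$, and call the node *wrong* if $d_i(x)\ge2$. If no node is wrong, then $x$ restricted to $V$ is FLIP-optimal. Define

$$\Phi(x)=Kf(x)+\sum_{i=1}^N2\cdot4^{N-i}d_i(x),\qquad K=2\cdot4^N.$$

Negating the variable of the first wrong node $i$ lowers $\Phi$. Indeed, if $i$ is a gate, its own summand drops by at least $2\cdot4^{N-i}$. Earlier summands do not change, and later ones grow by at most $6\sum_{j>i}4^{N-j}<2\cdot4^{N-i}$ in total. If $i$ is a vertex, then no gate is wrong, so $f$ drops by at least 1, while the sum in $\Phi$ always lies between 0 and $K-1$.

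*The graph.* Put $\ell=2(6N+|E|)+2$. Each node is represented by a *spider*, which consists of a center and three *legs* of $\ell$ edges each. The leaves are called *feet*, and the other noncentral vertices are called *ports*. Counted from the center, the first edge of a leg has weight $2\ell h$, and the $j$th edge has weight $(4\ell-j)h$ for $2\le j\le\ell$. The number $h$ is defined below.

Let $x_i$ be the color of the center of spider $i$. Call a solution *regular* if all spider edges are cut. In a regular solution, a vertex at distance $j$ from the center of spider $i$ has color $(-1)^jx_i$. In particular, the feet have color $x_i$. We add two kinds of *light* edges.

- Assign the three pairs of inputs of node $i$ to its three feet. For each input $\pm x_j$ in a pair, join the foot by an edge of weight $4^{N-i}$ to a port of spider $j$. Choose the parity of the port so that, in a regular solution, the edge is monochromatic if and only if the input differs from $x_i$.
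- For each $\{u,v\}\in E$, join ports of spiders $u$ and $v$, both at even distance from their centers, by an edge of weight $Kw_{uv}$.

There are $6N+|E|$ light edges, so we can use each port at most once. The maximum degree is then three. Let $\Lambda$ be the total weight of the light edges, and put $h=2\Lambda+1$. A regular solution has value $\Phi(x)$.

Consider a VD-FLIP-optimal solution. It is FLIP-optimal, since a pass begins with the best flip. We show that it is regular and that no node is wrong, which completes the reduction.

*The solution is regular.* If the $j$th edge of a leg is monochromatic for some $j\ge2$, then flipping its outer end changes the value by at most $-h+\Lambda<0$. If two edges at a center are monochromatic, then flipping the center lowers the value. So only first edges of legs can be monochromatic, and at most one in each spider.

Suppose that there is such an edge. Flipping its outer end raises the total weight of the monochromatic spider edges by $(2\ell-2)h$. Flipping a vertex that is not the outer end of such an edge raises this total by at least $2\ell h$. So the pass begins with the outer end of a monochromatic first edge.

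This makes the second edge of that leg monochromatic. Flipping its outer end lowers the value, while every other available flip raises it. The same applies to the third edge, and so on. Hence the pass flips the whole leg, and the value has then dropped by at least $2\ell h-\Lambda>0$. This is a contradiction.

*No node is wrong.* Suppose that $i$ is the first wrong node. Flipping a foot of spider $j$ raises the value by $3\ell h-2\cdot4^{N-j}$ if both its light edges are monochromatic, and by at least $3\ell h$ otherwise. Spider $j$ has a foot of the former kind if and only if node $j$ is wrong. Flipping a port or a center raises the value by at least $(6\ell-2)h-\Lambda>3\ell h$. So the pass begins with a foot of spider $i$.

As long as spider $i$ is partly flipped, it has an unlocked vertex that is adjacent, within the spider, to a locked one. Flipping this vertex raises the value by at most $2\ell h+\Lambda$. Flipping a vertex of another spider raises it by at least $3\ell h-\Lambda$, which is more. So the pass flips all of spider $i$ before any other vertex. It thereby reaches the regular solution in which only $x_i$ has been negated. This solution has a smaller value of $\Phi$, which is again a contradiction. □
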